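# Identifiability of Kronecker-structured Dictionaries Seen Through an Unknown Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the coordinate dictionaries of a Kronecker-structured dictionary can be learned when tensors of unknown order and shape are observed through one fixed, unknown, compressive linear map. For a Gaussian map, the answer is yes. Suppose the dictionary has $p$ atoms and its coordinate dictionaries satisfy a correlation condition with margin $\Delta$. Then $O(\Delta^{-2}\log p)$ outputs suffice to recover, in polynomial time from the unordered sensed atoms, the tensor index of every atom and every coordinate dictionary up to a rotation and an explicit error. For fixed order, both the number of outputs and the error are optimal up to constants. The main tool is an algorithm that factors a permuted Kronecker product under adversarial entrywise errors, with a tolerance independent of its size. For incoherent dictionaries, the guarantee extends to finitely many noisy samples.

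## I. Introduction

Multiway signals such as videos and hyperspectral images are often represented sparsely in a *Kronecker-structured* (KS) dictionary $D=D_1\otimes\cdots\otimes D_K$. Each *coordinate dictionary* $D_k\in\mathbb R^{m_k\times p_k}$ acts on one mode. Shakeri, Sarwate and Bajwa [1] gave conditions under which the individual $D_k$ are locally identifiable. Their learner sees every entry of every tensor and knows how the entries are arranged.

Neither assumption holds when a signal reaches a small detector through an uncalibrated mixing medium. The learner then sees $ADx$, where $A$ is unknown and has $r\ll m=\prod_km_k$ rows. Ordinary dictionary learning can at best return the columns of $AD$, in arbitrary order. These vectors have no visible modes. If $D$ were unstructured, even knowledge of $A$ would not determine it, because its component in $\ker A$ is never observed.

We therefore ask: *are the modes and the coordinate dictionaries still identifiable, and how many sensor outputs does this take?*

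### A. Our Contributions

Write $p=\prod_kp_k$. We show that $r=O(\Delta^{-2}\log p)$ Gaussian outputs suffice, where the margin $\Delta$ is defined in Section II. This is $O(Km_1)$ for random coordinate dictionaries of equal size and $O(\log p)$ for suitable harmonic frames. For tight frames and $\log p=O(m_k)$, the atoms of $D_k$ are recovered up to a common rotation with error $O(m_k/\sqrt{rm})$. We prove matching lower bounds for fixed $K$. We also give a polynomial-time procedure that starts from noisy samples, under either separable or uniformly random sparsity.

### B. Relationship to Prior Work

Analyses of KS dictionary learning [1]–[3] assume fully observed tensors of known shape. Blind compressed sensing [4] has an unknown dictionary but a known sensor. Methods for selecting a Kronecker configuration [5], [6] keep the given ordering of rows and columns.

The closest results concern *exact* products with unknown labels. Connected graphs have unique Cartesian factorizations [7], computable in linear time [8], and Sheridan et al. [9] treat weighted graphs. Recent work [10] proves unique tensor factorization for matroids and covers Kronecker products of representing matrices.

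Compression destroys the information these results use. If the $D_k$ have full spark and $r\le\min_km_k$, then any $r$ columns of $AD$ are almost surely independent, so their matroid says nothing about the modes. Their Gram matrix is only approximately a product. Local methods for approximate graph products appear in [11]. We know of no earlier factorization guarantee that lets every entry be perturbed by a constant fraction of the margin.

Several ingredients are borrowed. We use the square property of Cartesian products [7], a score modeled on the relative neighborhood graph [12], and commuting projections in the manner of Chang, Jónsson and Tarski [13]. Averaging over fibers is standard in Kronecker covariance estimation [14]. Our first lower bound follows the method of [15], and the atom estimator of Section IV adapts [16], [17]. The principal new steps are Lemmas 3 and 4.

### C. Notational Convention and Preliminaries

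We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. The letters $c,C$ denote positive absolute constants, respectively small and large. Running times count arithmetic operations. For matrices with equally many columns, padded with zero rows to equal height, let
$$\operatorname{dist}(\widehat D,D)=\min_{U,S}\max_j\|(\widehat D-UDS)e_j\|,$$
where $U$ is orthogonal and $S$ is a signed permutation.

*1) Grids.* A *grid* on a finite set $E$ is a bijection $E\to E_1\times\cdots\times E_K$, up to relabeling each $E_k$, reordering the modes, and dropping modes of size one. A *splitting* is a grid written with two modes. It is *nontrivial* if both have size at least two.

A pair of points is *aligned, with mode $k$,* if the points differ in coordinate $k$ only. Its *translates* are the pairs of mode $k$ with the same two $k$th coordinates. A *fiber* is obtained by fixing all coordinates but one. We fix a base point $o\in E$. The *projection* $\pi_k:E\to E$ keeps coordinate $k$ and resets the others to those of $o$.

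If two points differ in exactly two coordinates, exactly two points are aligned with both. This gives the *square property*: a 4-cycle of aligned pairs on distinct points is either a rectangle with alternating modes, or has all four sides in one mode.

*2) Kernels.* For $0<\mu<1$, a *$\mu$-kernel* is a symmetric matrix with unit diagonal and all other entries in $[0,\mu]$. It *factors over* a grid if $M(u,v)=\prod_kM_k(u_k,v_k)$ for $\mu$-kernels $M_k$.

Section II states the model. Sections III and IV give the asymptotic and finite-sample results, and Section V concludes. Supporting proofs are in the appendices.

## II. System Model

We observe independent copies of
$$y=ADx+w,\qquad D=D_1\otimes\cdots\otimes D_K. \tag{1}$$
Each $D_k$ has $p_k\ge2$ unit-norm columns. The sensor $A\in\mathbb R^{r\times m}$ has independent $\mathcal N(0,1/r)$ entries. It is drawn once and never revealed. The order $K$ and the dimensions $m_k,p_k$ are also unknown. Rotating a $D_k$ does not change the distribution of $AD$, so the rotation in $\operatorname{dist}$ is unavoidable.

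*Dictionary class:* Let $M_k=|D_k^\top D_k|$, taken entrywise. We call $D$ *$(\mu,\Delta)$-regular* if $\Delta>0$ and, for every $k$:

- **(R1)** $M_k$ is a $\mu$-kernel.
- **(R2)** The pairs with $M_k(i,j)\ge\Delta/(1-\mu)$ form a connected graph on $[p_k]$.
- **(R3)** $\|M_k-M'\|_\infty>\Delta/8$ for every $\mu$-kernel $M'$ that factors over a nontrivial splitting of $[p_k]$.

Condition (R2) excludes orthonormal bases, for which $AD$ has independent entries whatever the shape. Condition (R3) says that no mode splits further. It is automatic when $p_k$ is prime.

*Coefficient distribution:* The support $J$ of $x$ has size $s$, and for $u\ne v$,
$$\mathbb P(u\in J)=\theta:=s/p,\qquad \mathbb P(v\in J\mid u\in J)\le\kappa<1.$$
Uniformly random supports allow $\kappa=s/p$. The separable supports of [1], which are products of independent uniform $s_k$-subsets, allow $\kappa=\max_ks_k/p_k$. Nonzero entries have magnitudes in $[1,L]$, with the same mean $\bar x$ for every atom. Given the support and magnitudes, the signs are independent and uniform.

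*Noise distribution:* The noise satisfies $\|w\|\le M_w$, and $A,x,w$ are independent.

The *sensed atoms* are $b_u=Ad_u$, where $d_u$ ranges over the columns of $D$. An *$\varepsilon$-estimate* is a list $(\hat b_u)_{u\in E}$ with $\|\hat b_u\mp b_u\|\le\varepsilon$, for unknown signs and an unknown bijection $E\to\prod_k[p_k]$. This bijection is the *true grid*. It determines $K$ and the $p_k$.

## III. Asymptotic Identifiability Results

Unlimited noiseless data supply a $0$-estimate under a standard independence condition (Lemma 1). We state the result for general $\varepsilon$. Define
$$R_k=\prod_{i\ne k}\frac{p_i}{\|D_i\|^2},$$
which equals $m/m_k$ for tight frames.

**Theorem 1.** *Let $D$ be $(\mu,\Delta)$-regular, let $\xi\ge1$, and suppose*
$$r\ge C\Delta^{-2}(\log p+\xi). \tag{2}$$
*With probability at least $1-e^{-\xi}$ over $A$, the following holds. Given $\mu$, $\Delta$ and any $\varepsilon$-estimate with $\varepsilon\le\Delta/330$, a deterministic algorithm running in time $O(p^4+rp^2)$ returns the true grid and matrices $\widehat D_k$ such that*
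$$\operatorname{dist}(\widehat D_k,D_k)\le\varepsilon+C\sqrt{\frac{m_k+\log p+\xi}{rR_k}},\qquad k\in[K]. \tag{3}$$

**Theorem 2.** *Let $K\ge2$, and let $m_k=p_k=q$ for all $k$, where $q\ge5$ is prime.*

*(a) For $0<\gamma\le1/2$, there is a $(\gamma,\Delta)$-regular dictionary with $\Delta=\gamma(1-\gamma)$ for which the following holds. Any estimator that finds the true grid from the randomly ordered sensed atoms with probability at least $1/2$ needs*
$$r\ge\frac{\log p}{16K\Delta^2}.$$

*(b) Let $q\ge C$ and $r\ge1$. For every estimator, even one given the true grid and the exact sensed atoms, some $(1/2,1/10)$-regular dictionary satisfies, with probability at least $1/2$,*
$$\operatorname{dist}(\widehat D_1,D_1)\ge c\,(3/5)^{K/2}\sqrt{m_1/(rR_1)}.$$

### A. Discussion

Appendix C verifies regularity for two families.

If the atoms of $D_k$ are independent and uniform on the sphere, one can take $\Delta\asymp\min_k\sqrt{\log p_k/m_k}$. For equal sizes, $O(Km_1)$ outputs then replace $m_1^K$ tensor entries.

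For oversampled real harmonic frames with prime $p_k$, the margin is constant and $r=O(s+\log p)$ suffices, where the term $s$ comes from Lemma 1. The sensor can thus have far fewer outputs than a single mode has dimensions. The error still vanishes as the dimensions grow, for equal sizes and fixed $K\ge3$, because each fiber provides another view of $D_k$.

**Table I.** Bounds for fixed $K$, exact sensed atoms, and $\log p=O(m_k)$.

| | Sensor outputs | Error per atom of $D_k$ |
|---|---|---|
| Minimax lower bound | $\Delta^{-2}\log p$ | $\sqrt{m_k/(rR_k)}$ |
| Polynomial-time upper bound | $\Delta^{-2}\log p$ | $\sqrt{m_k/(rR_k)}$ |

With uniform supports and i.i.d. nonzero values, samples can be simulated from the unordered atoms. Theorem 2(a) then applies to any number of samples. Separable supports can carry extra information about the grid, which we do not use. Theorem 2(b) applies to both models.

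### B. Proof Outline

The first lemma is the usual subspace-intersection argument.

**Lemma 1.** *Suppose $w=0$, $r\ge2s$, $x_J$ has a density given $J$, and $D_{J\cup J'}$ has full column rank for any two possible supports. For almost every $A$, the law of $y$ and the number $\bar x$ determine a $0$-estimate.*

The sensor approximately preserves inner products between atoms. The main task is therefore the following deterministic one.

**Proposition 1.** *Let $M=\bigotimes_kM_k$ factor over an unknown grid on $p$ points, with factors satisfying (R1) and (R2). Suppose we are given $\mu$, a number $\eta<\Delta/32$, and a $\mu$-kernel $\widehat M$ with $\|\widehat M-M\|_\infty\le\eta$. In time $O(p^4)$ we can compute a grid such that each true mode is a product of computed modes. Under (R3), the computed grid is the true one.*

For $\mu\le1/2$, this tolerance is optimal up to a constant. If $M_k(i,j)=\mu^{|i-j|}$, then (R2) holds with $\Delta=\mu(1-\mu)$, and an error of $\mu\le2\Delta$ turns $M$ into the identity.

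Thresholding $\widehat M$ and factoring the resulting graph fails for two reasons. First, an unaligned pair can be more correlated than the aligned pairs of a weak mode. Second, a pair near the threshold may be kept in some fibers and lost in others. We remove the first obstacle with the score
$$\sigma_M(u,v)=M(u,v)-\mu\max_{z\in E}\min\{M(u,z),M(z,v)\},\qquad u\ne v.$$
It satisfies
$$\|\sigma_M-\sigma_{M'}\|_\infty\le2\|M-M'\|_\infty. \tag{4}$$

**Lemma 2.** *If $M$ factors over a grid, then $\sigma_M\le0$ on unaligned pairs, and $\sigma_M$ is constant on the translates of each aligned pair. Under (R2), the graph $\{\sigma_M\ge\Delta\}$ is connected.*

For the second obstacle, we use three thresholds and grow a rectangle of correctly labeled points. Whenever the mode of a new pair is ambiguous, the ambiguity itself lets us double the rectangle. Hence only $\log_2p$ guesses are needed.

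**Lemma 3.** *Let $H_0\subseteq H_1\subseteq H_2$ be graphs on $p$ points, with $H_0$ connected. Call a splitting admissible if every pair in $H_2$ is aligned and, for $j=1,2$, every translate of a pair in $H_{j-1}$ lies in $H_j$. In time $O(p^4)$ we can list at most $p$ splittings that include all admissible ones.*

The last lemma shows that splittings which fit the data are compatible.

**Lemma 4.** *Let $M$ and $M'$ factor over grids with projections $(\pi_i)$ and $(\psi_j)$, respectively.*

*(a) If $\|\sigma_M-\sigma_{M'}\|_\infty\le\zeta$ and $\{\sigma_M>2\zeta\}$ is connected, then $\pi_i\psi_j=\psi_j\pi_i$ for all $i,j$.*

*(b) Whenever the projections of two grids commute, the maps $\pi_i\psi_j$ are the projections of a grid, called their common refinement.*

*Proof of Theorem 1.* Put $\ell_0=\log p+\xi$. Bernstein's inequality, (2) and a union bound give
$$\max_{u,v}|\langle b_u,b_v\rangle-\langle d_u,d_v\rangle|\le\Delta/66 \tag{5}$$
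with probability at least $1-e^{-\xi}/2$. Replacing atoms by their estimates adds at most $5\varepsilon$. Up to the unknown signs, all inner products are therefore known within $\eta=\Delta/33$. Take absolute values, truncate at $\mu$, and set the diagonal to one. Proposition 1, applied to the resulting $\widehat M$, returns the true grid.

Fix $k$. In the mode-$k$ fiber through $o$, the pairs with $\widehat M>2\eta$ form a connected graph. Choose a spanning tree. Its pairs have true absolute correlation above $\eta$, so the signs of their inner products are estimated correctly in every mode-$k$ fiber. In each fiber, flip atoms to make these inner products positive.

Index the fibers by $h$, and let $d_h$ be the corresponding product of atoms from the other modes. Define $A_hv=A(v\otimes d_h)$, with $v$ in position $k$. After the flips, fiber $h$ equals $\pm A_hD_kS$ up to error $\varepsilon$ per column. The signed permutation $S$ does not depend on $h$.

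Let $\widehat D_k$ be the vertical stack of these fibers, multiplied by $\sqrt{p_k/p}$. It equals $FD_kS$ up to error $\varepsilon$ per column, where
$$F^\top F=W:=\frac{p_k}{p}\sum_hA_h^\top A_h.$$
The polar decomposition of $F$ gives $\operatorname{dist}(\widehat D_k,D_k)\le\varepsilon+\|W^{1/2}-I\|$.

The matrix $(p_k/p)\sum_hd_hd_h^\top$ has trace one and norm $1/R_k$. For a unit vector $v$, the quantity $v^\top Wv$ is thus a weighted sum of independent $\chi_1^2$ variables. The weights sum to one and are at most $1/(rR_k)$. Bernstein's inequality on a $1/4$-net of size $9^{m_k}$ gives
$$\|W-I\|\le C(\sqrt a+a),\qquad a=\frac{m_k+\ell_0}{rR_k},$$
for all $k$ simultaneously, with probability at least $1-e^{-\xi}/2$. Finally, $|\sqrt\lambda-1|\le\min\{|\lambda-1|,|\lambda-1|^{1/2}\}$ for $\lambda\ge0$. This proves (3). ∎

*Proof of Theorem 2.* We use the following form of Fano's inequality [18]. Suppose a parameter is uniform on a finite set $\mathcal V$, and each answer is correct for at most $n_0$ of its values. Then
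$$\mathbb P(\text{success})\le\frac{I+\log2}{\log(|\mathcal V|/n_0)}, \tag{6}$$
where $I$ is the mutual information between the parameter and the data. Also, $I$ is at most the largest Kullback–Leibler divergence from a possible data law to any fixed reference law. The rows of $\sqrt r\,AD$ are independent $\mathcal N(0,D^\top D)$ vectors.

(a) Give each $D_k$ the Gram matrix $(\gamma^{|i-j|})$, whose determinant is $(1-\gamma^2)^{q-1}$. Conditions (R1)–(R3) hold. With standard Gaussian data as the reference,
$$I\le-\frac r2\log\det(D^\top D)\le\frac23rKp\gamma^2.$$
The grid is uniform among $p!/(K!\,(q!)^K)$ possibilities. Since $q\ge5$ and $K\ge2$, the logarithm of this number is at least
$$p\log p-p-(q+K)\log p\ge0.4\,p\log p.$$
By (6), success with probability $1/2$ requires $I\ge(p\log p)/6$. Hence $r\ge\log p/(4K\gamma^2)$, and $\gamma\le2\Delta$ gives the claim.

(b) Let $G_0=(4^{-|i-j|})$, whose spectrum lies in $[3/5,5/3]$. Give modes $2,\dots,K$ this Gram matrix. Put $n=rq^{K-1}$ and $\delta=c/\sqrt n$. Give mode 1 the Gram matrix $G_Z=G_0+\delta Z$, where $Z$ is uniform among symmetric matrices with zero diagonal, other entries $\pm1$, and norm at most $3\sqrt q$.

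For large $q$, the standard norm bound for Wigner matrices shows that there are at least $2^{q(q-1)/2-1}$ choices of $Z$. Since $n\ge q$, every $G_Z$ has spectrum in $[1/2,2]$, and every resulting dictionary is $(1/2,1/10)$-regular. Using $Z=0$ as the reference gives $I\le Cn\delta^2q^2=Cc^2q^2$.

Call an answer correct if its distance from $D_1$ is at most $\omega=\delta\sqrt q/100$. If one answer is correct for both $Z$ and $Z'$, then
$$\|G_{Z'}-S^\top G_ZS\|_F\le6\omega\sqrt q$$
for some signed permutation $S$. For fixed $Z$ and $S$, any two such matrices $Z'$ differ in at most $36\omega^2q/\delta^2=0.0036q^2$ entries. The volume bound for Hamming balls gives $n_0\le2^qq!\,e^{q^2/50}$. For large $q$ the denominator in (6) is therefore at least $q^2/4$, and for small $c$ the success probability is below $1/2$. The claim follows from $R_1\ge(3q/5)^{K-1}$. ∎

## IV. Finite Sample Identifiability Results

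We now start from noisy observations. The learner is given $p,s,\bar x,\mu,\Delta$.

**Theorem 3.** *Let $D$ be $(\mu,\Delta)$-regular, let $\xi\ge1$, and assume (2). Fix $0<\varepsilon\le c\Delta$ and put $\ell=\xi+\log(pL/\varepsilon)$. Suppose*
$$\max\{L^2\mu s\ell,\ LM_w\sqrt\ell,\ L^2s^3\kappa\}\le c. \tag{7}$$
*From $N=\lceil CL^2p\,\ell/\varepsilon^2\rceil$ samples of (1), an algorithm running in time polynomial in $N$ and $r$ returns, with probability at least $1-2e^{-\xi}$, an $\varepsilon$-estimate, its true grid, and matrices satisfying (3).*

### A. Discussion

For bounded $L$, the first condition in (7) is the usual incoherence requirement $s\lesssim1/\mu$, up to a logarithm. Consider uniform supports and overcomplete random coordinate dictionaries of equal, polynomial size, with fixed $K\ge2$. At inverse-polynomial accuracy, the theorem allows $s$ up to $\sqrt{m_1}/\operatorname{polylog}(m_1)$. For separable supports, the third condition is more restrictive than the assumptions of [1].

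The sample size grows with $p$, whereas the dimension factor in [1] is $\max_km_kp_k^3$. Our procedure estimates every sensed atom, and using every atom even once takes $p/s$ samples.

### B. Proof Outline

We detect pairs of samples that share exactly one atom. Averaging the samples correlated with both gives a rough estimate of that atom. The rough estimate reveals the signs of its coefficients exactly, and a second average removes the bias.

**Proposition 2.** *Under the hypotheses of Theorem 3, fix any $A$ satisfying (5). With probability at least $1-e^{-\xi}$, an $\varepsilon$-estimate can be computed from the samples in polynomial time.*

*Proof of Theorem 3.* The event constructed in the proof of Theorem 1 includes (5), and its conclusion holds for every $\varepsilon$-estimate. Apply it to the estimate from Proposition 2. ∎

## V. Conclusion

The modes and coordinate dictionaries of a regular KS dictionary remain identifiable, in polynomial time, after compression by an unknown Gaussian sensor. For fixed order, we determined the required number of outputs and the remaining error up to constants. We have not determined the optimal dependence on $K$, and the finite-sample theorem does not cover coherent dictionaries. It also remains open whether the coordinate dictionaries can be learned from far fewer than $p/s$ samples.

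## Appendix A

*Proof of Lemma 1.* Write $B=AD$. Almost surely, every $B_{J\cup J'}$ has full column rank. By the density assumption, the minimal linear subspaces with positive probability are the spans of the $B_J$. An intersection of these subspaces is the span of the atoms common to their supports. Since $\kappa<1$, the supports containing $u$ intersect in $\{u\}$. The one-dimensional intersections are therefore exactly the lines $\mathbb Rb_u$.

Almost every sample lies in just one minimal subspace, so its component $x_ub_u$ on each line is determined. Finally, $\mathbb E[\|x_ub_u\|\mid u\in J]=\bar x\|b_u\|$ determines $b_u$ up to sign. ∎

*Proof of Lemma 2.* Suppose $u,v$ differ in at least two coordinates. Obtain $z$ from $u$ by changing one of those coordinates to its value in $v$. Then
$$M(u,v)=M(u,z)M(z,v)\le\mu\min\{M(u,z),M(z,v)\},$$
so $\sigma_M(u,v)\le0$.

Suppose $u,v$ are aligned with mode $k$. Replacing the other coordinates of any $z$ by those of $u$ decreases neither $M(u,z)$ nor $M(z,v)$. Thus $\sigma_M(u,v)=\sigma_{M_k}(u_k,v_k)$, which is constant on translates.

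Let $ij$ be an edge of a maximum-weight spanning tree of $M_k$. It has maximum weight across the cut obtained by deleting it, so (R2) gives $M_k(i,j)\ge\Delta/(1-\mu)$. For any $z$, one of the pairs $iz,zj$ crosses this cut. Hence
$$\sigma_{M_k}(i,j)\ge(1-\mu)M_k(i,j)\ge\Delta.$$
The translates of these trees, over all modes, connect $E$. ∎

*Proof of Lemma 3.* A *state* consists of two trees $T_1,T_2$ and an injection $\beta:T_1\times T_2\to E$, with image $V$. Initially both trees are single vertices and $V=\{o\}$. A *$T_i$-line* is a map $\Lambda:T_i\to E$ obtained by fixing the other argument of $\beta$.

*Sweeps.* Let $j\in\{1,2\}$. The *$j$-sweep* of a pair $\{\Lambda(t_0),z_0\}$ along $\Lambda$ builds a map $f:T_i\to E$, starting with $f(t_0)=z_0$. For each tree edge $tt'$ directed away from $t_0$, it takes $f(t')$ to be the unique $z\ne\Lambda(t)$ such that
$$\{\Lambda(t'),z\}\in H_j,\qquad\{f(t),z\}\in H_2.$$
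The sweep fails if there is not exactly one such $z$, if $f$ is not injective, or if its image meets $V$.

*Algorithm.* If $V=E$, output the splitting given by $\beta$. Otherwise choose $\{u,u'\}\in H_0$ with $u\in V$ and $u'\notin V$. Run its 1-sweeps along both lines through $u$.

1. If neither succeeds, discard the state.
2. If only the sweep along the $T_2$-line succeeds, attach a leaf to $T_1$ at the first coordinate of $u$. Use the sweep as the $T_2$-line of that leaf. The opposite case is symmetric.
3. If both succeed, create two children. For the first, let $\Lambda$ be the $T_1$-line through $u$ and $f$ its sweep. For every $t\in T_1$, run the 2-sweep of $\{\Lambda(t),f(t)\}$ along the $T_2$-line through $\Lambda(t)$. Attach a leaf at $t$, with this result as its $T_2$-line. Discard the child if a sweep fails or the new $\beta$ is not injective. For the second child, exchange the trees.

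*Cost.* Step 2 increases $|V|$, and step 3 doubles it. A path in the search tree thus has at most $p$ steps and at most $\log_2p$ branchings. There are at most $p$ leaves. Each step seeks $O(p)$ points at cost $O(p)$ each, so the total time is $O(p^4)$.

*Correctness.* Fix an admissible splitting $E=E_1\times E_2$. Call a state *correct* if
$$\beta(t_1,t_2)=(\alpha_1(t_1),\alpha_2(t_2))$$
for injections $\alpha_i:T_i\to E_i$, and all translates of the pairs representing tree edges lie in $H_2$. The initial state is correct. It suffices to show that every correct state with $V\ne E$ has a correct child.

In a correct state, the following holds:

$(*)$ If a pair in $H_{j-1}$ leaves $V$ and has mode 1, its $j$-sweep along the $T_2$-line through its endpoint in $V$ succeeds and returns the parallel line.

Indeed, suppose $f(t)$ is on the parallel line. Then $f(t)$ and $\Lambda(t')$ differ in both coordinates. The only points aligned with both are $\Lambda(t)$ and the fourth corner of their rectangle. That corner passes the first test by admissibility and the second by correctness of the state. The parallel line is injective and disjoint from $V$. This proves $(*)$, and the same holds with the modes exchanged.

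By symmetry, suppose $\{u,u'\}$ has mode 1. Its sweep along the $T_2$-line succeeds by $(*)$. If the other sweep fails, step 2 produces a correct state.

Suppose the sweep $f$ along the $T_1$-line $\Lambda$ also succeeds. For each tree edge $tt'$, the distinct points $\Lambda(t),\Lambda(t'),f(t'),f(t)$ form a 4-cycle in $H_2$. If $\{\Lambda(t),f(t)\}$ has mode 1, then two adjacent sides have mode 1. By the square property, all four do. Induction from $\{u,u'\}$ shows that every $\{\Lambda(t),f(t)\}$ is a mode-1 pair in $H_1$.

The points $f(t)$ thus lie in the same fiber as $\Lambda$ and have distinct, new first coordinates. By $(*)$ with $j=2$, all further sweeps for the first child return the correct parallel lines. Its new tree edges are represented by pairs in $H_1$, so their translates lie in $H_2$. This child is correct. ∎

*Proof of Lemma 4.* (a) Call the two grids $P$ and $Q$, and put $\Gamma=\{\sigma_M>2\zeta\}$. By Lemma 2, $\Gamma$ consists of $P$-aligned pairs and is closed under $P$-translation. Each $e\in\Gamma$ has $\sigma_{M'}(e)>\zeta$, so it is $Q$-aligned. Its $Q$-translates also have $\sigma_{M'}>\zeta$. They therefore have $\sigma_M>0$ and are $P$-aligned.

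We claim that these translates all have the same $P$-mode. For $z\in E$, let $e_z$ be the $Q$-translate of $e$ whose fixed coordinates are those of $z$. If $\{z,z'\}\in\Gamma$, then either $e_z=e_{z'}$, or they are opposite sides of a $Q$-rectangle whose other sides are $Q$-translates of $\{z,z'\}$. All four sides are $P$-aligned, so the square property gives $e_z$ and $e_{z'}$ the same $P$-mode. Since $\Gamma$ is connected, the claim follows.

Consequently, $\psi_j$ sends each pair in $\Gamma$ either to a point or to a pair of the same $P$-mode.

Take a walk in $\Gamma$ from $u$ to $o$. Freezing its $i$th $P$-coordinate gives a walk in $\Gamma$ from $u$ to $\pi_iu$ that avoids mode $i$. Applying $\pi_i$ instead gives a walk from $\pi_iu$ to $o$ that uses only mode $i$. Apply $\psi_j$ to both walks. The first shows that $\psi_j\pi_iu$ and $\psi_ju$ have the same $i$th $P$-coordinate. The second shows that the other $P$-coordinates of $\psi_j\pi_iu$ are those of $o$. Thus $\psi_j\pi_iu=\pi_i\psi_ju$.

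(b) The values $\pi_i\psi_ju$ determine every $\psi_ju$, and hence $u$. Conversely, take any $g_{ij}\in\pi_i\psi_j(E)$. Choose $f_j$ with $\pi_if_j=g_{ij}$ for all $i$. Then $\pi_i\psi_jf_j=\psi_jg_{ij}=g_{ij}$, so $\psi_jf_j=f_j$. There is therefore a point $u$ with $\psi_ju=f_j$ for all $j$.

Thus $u\mapsto(\pi_i\psi_ju)_{ij}$ is a bijection onto $\prod_{ij}\pi_i\psi_j(E)$. The maps $\pi_i\psi_j$ are idempotent, and two with different indices compose to the constant $o$. They are the projections of this grid. ∎

*Proof of Proposition 1.* Put $\hat\sigma=\sigma_{\widehat M}$ and
$$H_0=\{\hat\sigma>10\eta\},\qquad H_1=\{\hat\sigma>6\eta\},\qquad H_2=\{\hat\sigma>2\eta\}.$$
By (4), $\|\hat\sigma-\sigma_M\|_\infty\le2\eta$. Lemma 2 shows that $H_0$ is connected and that every splitting over which $M$ factors is admissible. Compute the list from Lemma 3.

For a listed splitting $Q$ with projections $\psi_1,\psi_2$, define
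$$M^Q(u,v)=\widehat M(\psi_1u,\psi_1v)\,\widehat M(\psi_2u,\psi_2v).$$
This is a $\mu$-kernel that factors over $Q$. Accept $Q$ if $\|M^Q-\widehat M\|_\infty\le3\eta$. If $M$ factors over $Q$, then $\|M^Q-M\|_\infty\le2\eta$, so $Q$ is accepted. In particular, each splitting of one true mode from the rest is accepted.

For accepted $Q,Q'$, inequality (4) gives
$$\|\sigma_{M^Q}-\sigma_M\|_\infty\le8\eta,\qquad\|\sigma_{M^Q}-\sigma_{M^{Q'}}\|_\infty\le12\eta.$$
Since $\Delta>32\eta$, the graphs $\{\sigma_M>16\eta\}$ and $\{\sigma_{M^Q}>24\eta\}$ are connected. By Lemma 4(a), the projections of accepted splittings commute with each other and with the true projections $\pi_k$. Return the common refinement of all accepted splittings, dropping trivial modes after each step. It refines the true grid. Apart from Lemma 3, the work takes $O(p^3)$ operations.

Now assume (R3), and let $Q$ be accepted. By Lemma 4(b), the map $u\mapsto(\psi_1u,\psi_2u)$ is a splitting of the fiber $\pi_k(E)$. On this fiber, $M^Q$ factors over that splitting and is within $4\eta<\Delta/8$ of $M_k$. The splitting must therefore be trivial. No accepted $Q$ divides a true mode, so the output is the true grid. ∎

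## Appendix B

*Proof of Proposition 2.* Write $B=AD$. Conditions (R1) and (R2) imply $\Delta\le\mu$, so (5) gives $\|B^\top B-I\|_\infty\le2\mu$. By (7), $\|B_J\|^2\le2$ for every support and $\|y_n\|\le2L\sqrt s$. Also $\varepsilon\le1/(32L\sqrt s)$ and $\log N=O(\ell)$. We fix the constant in $N$ first and then take $c$ small. Each of the following four events fails with probability at most $e^{-\xi}/4$.

*(i) Inner products.* For all $u$ and all $n\ne n'$,
$$|\langle b_u,y_n\rangle-x_{n,u}|\le\tfrac14,\qquad|\langle y_n,y_{n'}\rangle-\langle x_n,x_{n'}\rangle|\le\tfrac14.$$
Hoeffding's inequality for the signs of $x_n$ gives $\|(B^\top B-I)x_n\|_\infty\le CL\mu\sqrt{s\ell}$. Applied to the independent signs of $x_{n'}$, it then gives
$$|x_{n'}^\top(B^\top B-I)x_n|\le CL^2\mu s\ell,\qquad|\langle w_n,Bx_{n'}\rangle|\le CLM_w\sqrt\ell.$$
The remaining terms are at most $2M_w$ and $M_w^2$. Now use (7).

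*(ii) Ideal averages.* Each atom occurs in between $0.9N\theta$ and $1.1N\theta$ samples, and
$$z_u:=\frac1{N\theta\bar x}\sum_n\operatorname{sign}(x_{n,u})\,y_n\quad\text{satisfies}\quad\|z_u-b_u\|\le\varepsilon.$$
The counts follow from Chernoff's bound. Each summand has mean $\theta\bar xb_u$, norm at most $2L\sqrt s$, and second moment at most $4\theta L^2s$. The Hilbert-space Bernstein inequality [19] bounds a sum of independent centered vectors, of norm at most $b$ and total second moment at most $v$, by $C(\sqrt{vt}+bt)$ with probability at least $1-2e^{-t}$. It gives
$$\|z_u-b_u\|\le CL\bigl(\sqrt{p\ell/N}+p\ell/N\bigr)\le\varepsilon.$$

*(iii) Few exceptional samples.* For distinct sample indices $a,a'$, call $n$ *exceptional* if $n\in\{a,a'\}$ or $|J_n\cap(J_a\cup J_{a'})|\ge2$. Every pair has at most $N\theta/(128L^2s)$ exceptional indices.

Indeed, given $J_a,J_{a'}$, each other index is independently exceptional with probability at most $2s^2\kappa\theta$. Chernoff's bound limits the count to $4s^2\kappa N\theta+C\ell$ for all pairs. This is small enough by (7) and the choice of $N$.

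*(iv) Coverage.* For each $u$, some pair has $J_a\cap J_{a'}=\{u\}$. To see this, condition on which samples contain $u$ and divide them into disjoint pairs. Independently, each pair has a second common atom with probability at most $s\kappa\le1/2$. By the count in (ii), there are at least $0.4N\theta$ pairs. A union bound over $u$ finishes the argument.

Assume (i)–(iv). For each pair $a,a'$, compute
$$\mathcal C=\{n\notin\{a,a'\}:|\langle y_n,y_a\rangle|>\tfrac12,\ |\langle y_n,y_{a'}\rangle|>\tfrac12\}.$$
By (i), a nonexceptional $n$ belongs to $\mathcal C$ exactly when $J_n$ meets $J_a\cap J_{a'}$. If this intersection is empty, then $|\mathcal C|\le0.1N\theta$. If it is a single atom, then $|\mathcal C|\in[0.8N\theta,1.2N\theta]$. Otherwise $|\mathcal C|\ge1.6N\theta$. We can therefore select exactly the pairs sharing one atom.

For a selected pair sharing $u$, compute
$$v=\frac1{N\theta\bar x}\sum_{n\in\mathcal C}\operatorname{sign}(\langle y_n,y_a\rangle)\,y_n.$$
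Let $\tau=\operatorname{sign}(x_{a,u})$. The sums defining $v$ and $\tau z_u$ agree at all nonexceptional indices. Hence
$$\|v-\tau b_u\|\le\frac{4L\sqrt s}{128L^2s}+\varepsilon\le\frac1{16L\sqrt s}.$$
By (i), $|\langle v,y_n\rangle-\tau x_{n,u}|\le3/8$ for every $n$. Thresholding at $1/2$ recovers all the values $\tau\operatorname{sign}(x_{n,u})$, from which we compute $\tau z_u$ exactly.

By (iv), every atom is obtained. By (ii) and incoherence, different atoms give different vectors even up to sign. Removing duplicates up to sign leaves an $\varepsilon$-estimate. ∎

## Appendix C

*Regularity of random dictionaries.* Suppose $C\le p_k\le e^{cm_k}$ and the atoms are independent and uniform on the sphere. Put $\gamma_k=\sqrt{\log p_k/(8m_k)}$. We show that $D$ is $(8\max_k\gamma_k,\ \frac12\min_k\gamma_k)$-regular with probability at least $1-\sum_k1/p_k$.

Write the atoms of $D_k$ as $d_j=g_j/\|g_j\|$, with $g_j$ standard Gaussian. Standard tail bounds show that, except with probability $1/(2p_k)$, all $\|g_j\|\le2\sqrt{m_k}$ and the coherence is at most $8\gamma_k\le1/2$. This gives (R1).

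Call $i,j$ neighbors if $M_k(i,j)\ge\gamma_k$, and put $t=\sqrt{(\log p_k)/2}$. By Šidák's inequality [20], two centered symmetric slabs are positively correlated under Gaussian measure, and hence so are their complements. For distinct $i,j,l$ and a standard normal $Z$,
$$\mathbb P\bigl(|\langle g_l,d_i\rangle|\ge t,\ |\langle g_l,d_j\rangle|\ge t\mid d_i,d_j\bigr)\ge\mathbb P(|Z|\ge t)^2\ge\frac{c}{\sqrt{p_k}\log p_k}.$$
Chernoff's bound shows that every pair has at least three common neighbors, except with additional probability $1/(2p_k)$. This gives (R2).

Suppose $M_k$ is within $\delta\le\gamma_k/16$ of a kernel that factors over a nontrivial splitting. An unaligned pair then has
$$M_k(i,j)\le(8\gamma_k+\delta)^2+\delta<\gamma_k.$$
Thus neighbors are aligned, and an unaligned pair has at most two common neighbors. This contradiction proves (R3).

*Regularity of harmonic frames.* Let $m_k\ge3$ be odd and $p_k\in[2m_k,4m_k]$ be prime. The real harmonic frame is tight, has full spark, and has off-diagonal Gram entries
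$$\frac{\sin(m_k\phi)}{m_k\sin\phi},\qquad\phi=\frac{\pi(i-j)}{p_k}.$$
Consecutive atoms have correlation at least $2/\pi$. This function decreases on $[0,\pi/m_k]$, is below $0.92$ at $\pi/(4m_k)$, and has modulus at most $1/2$ on $[\pi/m_k,\pi/2]$. Products of these frames are therefore $(0.92,0.05)$-regular.
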